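\documentclass[a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Rn}{\R^n}
\newcommand{\Sn}{\mathbb{S}^{n-1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\knl}{\ddot{\kappa}}
\newcommand{\wsto}{\overset{*}{\rightharpoonup}}
\newcommand{\cl}[1]{\langle #1\rangle}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{Nonlocal control in degenerate conduction coefficients:\\ averaging rules and the failure of the local limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the vanishing horizon limit of nonlocal compliance minimization on a bounded Lipschitz domain in dimension $n\ge2$. The admissible conductivities are comparable to a fixed weight $a$, where $a$ and $a^{-1}$ are integrable and $a=1$ near the boundary. The conductivity of a bond is a monotone homogeneous mean $M$ of its endpoint values, not exceeding the arithmetic mean. For every bounded nonzero source and every normalized family of radial kernels, we prove that the optimal values converge for all weights if and only if $M(1,0)>0$. Thus they always converge under arithmetic averaging. Under harmonic or geometric averaging there is a bounded weight for which they oscillate between the two ends of a Lavrentiev gap, whose ratio can be made arbitrarily large. This weight satisfies $\exp(a^{-\beta})\in L^1$ for all $0<\beta<1/2$, and no bounded counterexample does so for $\beta=1/2$.
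\end{abstract}

\noindent\textbf{Keywords:} optimal design, nonlocal diffusion, degenerate weights, Lavrentiev gap.

\noindent\textbf{MSC classification:} 49J21, 49J45, 46E35, 80M50.

\section{Introduction}

In a nonlocal diffusion model heat travels along bonds between points that are at most a distance $\delta$, the \emph{horizon}, apart. Material is distributed among points rather than bonds, so a design problem for such a model needs a rule that turns two pointwise conductivities into one bond conductivity. Arithmetic \cite{AM}, geometric \cite{EB20} and harmonic \cite{EB} averaging have all been used. One expects the classical design problem to be recovered as $\delta\to0$, whichever rule is chosen.

Evgrafov and Bellido \cite{EB} established this limit for harmonic averaging by means of a nonlocal Kelvin principle, and they regard the choice of the mean as inessential. The dual approach has been extended to nonlinear diffusion in \cite{SE}, and a general convergence framework which includes discretization is given in \cite{MSS}. In these works the conductivities lie between two positive constants. Vanishing conductivities are allowed in \cite{EB23,E26}, but there the designer may place material anywhere. Weighted versions of the Bourgain--Brezis--Mironescu formula \cite{BBM} have been studied for power weights \cite{K}, for Muckenhoupt weights \cite{BDOR} and for regular weights \cite{KSS}.

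Our starting point is that the flux recovery inequality \cite[Proposition~5.1]{EB} does not involve the bounds on the conductivity at all. Moreover, with harmonic averaging the complementary energy is linear in the resistivity. This suggests that the convergence theorem \cite[Theorem~6.4]{EB} should need only integrable conductivities and resistivities. To test this, we let the admissible conductivities be comparable to a fixed weight $a$, such as the thickness of a plate, which may degenerate inside the domain. There are then two local problems, posed in the full energy space $W$ and in the closure $H$ of smooth functions. Their values may differ, which is known as a Lavrentiev gap \cite{Z98}.

We show that the suggested extension is false, and we identify the averaging rules for which it is true. For bounded sources, the two halves of the convergence proof yield only that the nonlocal optimal values accumulate between the $H$-value and the $W$-value. If the mean satisfies $M(1,0)>0$, they converge to the $H$-value. If $M(1,0)=0$, as for the harmonic and geometric means, we construct for any given nonzero source and family of kernels a bounded weight for which \emph{both} bounds are attained and are far apart. For this weight the compliance of no admissible design has a limit. The resistivity in the example is almost as integrable as possible: $\exp(a^{-\beta})\in L^1$ for all $\beta<1/2$, while for bounded weights $\beta=1/2$ forces convergence by a theorem of Zhikov \cite{Z13}.

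Several ingredients are borrowed. Weights with $H\ne W$, including bounded ones, and the use of a solenoidal field to separate the two spaces go back to Zhikov \cite{Z98}. Our background weight is a borderline version of the Cantor set construction of Balci, Diening and Surnachev \cite{BDS}. It is also known that approximating a degenerate weight by regular ones can produce several different limit problems \cite{Z98,Z01}. In our setting the weight is fixed and only the horizon varies. The new element is a sequence of finely perforated walls. A wall whose conducting perforations have volume fraction $\theta$ transmits like a material of conductivity $\theta$ in the local model. A nonlocal model sees the weak limit of the bond conductivities (compare \cite{BE}), which is about $\theta^2$ when $M(1,0)=0$. Each wall therefore insulates at one horizon and conducts at much smaller ones.

The paper is organized as follows. Sections 2 and 3 state the local and nonlocal problems. Section 4 contains the positive results. In Section 5 we construct the walls, and in Section 6 we show that they leave the gap open. Section 7 identifies the limits along two sequences of horizons and ends with the main result, Theorem~\ref{thm:main}.

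\section{Local optimal design problems with a degenerate weight}\label{sec:loc}

Let $\Omega\subset\Rn$, $n\ge2$, be a bounded Lipschitz domain. Let $f\in L^\infty(\Omega)$ be nonzero, and put $\ell(v)=\int_\Omega fv\dd x$. Temperatures are extended by zero outside $\Omega$. By a \emph{weight} we mean an almost everywhere positive function $a$ on $\Rn$ such that $a,a^{-1}\in L^1(\Omega)$ and $a=1$ outside a compact subset of $\Omega$. Given $0<\underline\kappa<\gamma<\overline\kappa<\infty$, the admissible conductivities are
\[
\A=\Big\{\kappa \Bigm| \underline\kappa a\le\kappa\le\overline\kappa a\ \text{a.e. in }\Rn,\ \int_\Omega\kappa\dd x\le\gamma\int_\Omega a\dd x\Big\}.
\]
The problem of \cite{EB} corresponds to $a\equiv1$. We write $\kappa_j\wsto\kappa$ when $\kappa_j/a\to\kappa/a$ weakly$^*$ in $L^\infty(\Rn)$. The set $\A$ is sequentially compact for this convergence.

The space
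\[
W=\Big\{u\in W^{1,1}_0(\Omega)\Bigm| \|u\|_W^2=\int_\Omega a|\nabla u|^2\dd x<\infty\Big\}
\]
is a Hilbert space, continuously embedded in $W_0^{1,1}(\Omega)$. Let $H$ be the closure of $C_c^\infty(\Omega)$ in $W$. For $X\in\{H,W\}$ we put
\[
i_X(\kappa)=\max_{v\in X}\Big[\ell(v)-\frac12\int_\Omega\kappa|\nabla v|^2\dd x\Big],\qquad d_X^*=\inf_{\kappa\in\A}i_X(\kappa).
\]
Then $0<d_H^*\le d_W^*<\infty$. By Hilbert space duality, $i_H(\kappa)$ is the value of Kelvin's principle, that is, the minimum of $\frac12\int_\Omega\kappa^{-1}|q|^2\dd x$ over the fluxes with $\Div q=f$ in the sense of distributions. We will recognize elements of $H$ by the following standard test.

\begin{proposition}\label{prop:H}
Let $u\in W$. Suppose that locally Lipschitz functions $w_j$ converge to $u$ in $L^1(\Omega)$ and that $\sup_j\int_\Omega a|\nabla w_j|^2\dd x<\infty$. Then $u\in H$.
\end{proposition}
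\begin{proof}
The truncations of $u$ converge to $u$ in $W$, so we may assume that $u$ and $w_j$ are uniformly bounded. Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near the closure of $\{a\ne1\}$. By mollification $\chi w_j\in H$. This sequence is bounded in $H$ and converges to $\chi u$ in $L^1$, whence $\chi u\in H$. The function $(1-\chi)u$ lies in $H_0^1(\Omega)$ and vanishes near the closure of $\{a\ne1\}$, so it also belongs to $H$.
\end{proof}

The next result is needed only to show that the integrability of our example cannot be improved.

\begin{theorem}[Zhikov \cite{Z13}; see also {\cite[Theorem~4.1]{APS}}]\label{thm:Z}
If $\liminf_{k\to\infty}k^{-2}\|a\|_{L^k(\Omega)}\|a^{-1}\|_{L^k(\Omega)}<\infty$, then $H=W$.
\end{theorem}

\section{Averaging rules and the nonlocal optimal design problem}\label{sec:nl}

As in \cite{EB}, for each $\delta>0$ let $\omega_\delta\ge0$ be a radial function, supported in $B(0,\delta)$, with $\int|z|^2\omega_\delta^2(z)\dd z=n$. Equivalently, $\int z\otimes z\,\omega_\delta^2(z)\dd z$ is the identity matrix. No relation between the kernels for different $\delta$ is assumed. We write
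\[
\G_\delta v(x,x')=[v(x)-v(x')]\,\omega_\delta(x-x'),\qquad e_\delta(v)(x)=\int_{\Rn}|\G_\delta v(x,x')|^2\dd x'.
\]
As $\delta\to0$, we have $e_\delta(v)\to|\nabla v|^2$ uniformly if $v\in C_c^\infty(\Rn)$, and by density in $L^1$ if $v\in H^1(\Rn)$; see \cite{BBM}.

A \emph{mean} is a symmetric function $M:(0,\infty)^2\to(0,\infty)$ which is nondecreasing in each argument, is positively $1$-homogeneous, and satisfies $\min(s,t)\le M(s,t)\le(s+t)/2$. We put $M(1,0)=\lim_{t\searrow0}M(1,t)$. For the power mean with exponent $p\le1$, this number is positive exactly when $p>0$. With $\knl(x,x')=M(\kappa(x),\kappa(x'))$, the nonlocal energy is
\[
E_\delta(\kappa;v)=\iint_{\Rn\times\Rn}\knl\,|\G_\delta v|^2\dd x'\dd x .
\]
The properties of $M$ and the symmetry of $|\G_\delta v|^2$ give
\begin{equation}\label{eq:arith}
M(1,0)\int\kappa\, e_\delta(v)\dd x\le E_\delta(\kappa;v)\le\int\kappa\, e_\delta(v)\dd x .
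\end{equation}

\begin{proposition}\label{prop:P}
There are constants $C,C'$ such that for all $\delta\le1$, $\kappa\in\A$ and $v\in L^1(\Omega)$,
\[
\|v\|_{L^1}\le C\iint|v(x)-v(x')|\,|x-x'|\,\omega_\delta^2(x-x')\dd x'\dd x\le C'E_\delta(\kappa;v)^{1/2}.
\]
\end{proposition}
\begin{proof}
For $0<|z|\le1$, choose an integer $k$ with $\operatorname{diam}\Omega<k|z|\le\operatorname{diam}\Omega+1$. Then
$2\|v\|_{L^1}=\|v(\cdot+kz)-v\|_{L^1}\le k\|v(\cdot+z)-v\|_{L^1}$.
Integration against $|z|^2\omega_\delta^2(z)$ gives the first inequality. The second follows from the Cauchy--Schwarz inequality and $\knl^{-1}\le\kappa^{-1}(x)+\kappa^{-1}(x')$, since only points within distance $1$ of $\Omega$ contribute.
\end{proof}

By Proposition~\ref{prop:P} and Fatou's lemma, the functions in $L^1(\Omega)$ of finite energy form a Hilbert space $\mathbb U_\delta$, on which $\ell$ is continuous. We define
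\begin{equation}\label{eq:idelta}
i_\delta(\kappa)=\max_{v\in\mathbb U_\delta}\Big[\ell(v)-\frac12E_\delta(\kappa;v)\Big],\qquad d_\delta^*=\inf_{\kappa\in\A}i_\delta(\kappa).
\end{equation}
By duality, $i_\delta(\kappa)$ is also the minimum of $\frac12\iint\knl^{-1}\ddot q^{\,2}$ over the two-point fluxes with $-\iint\ddot q\,\G_\delta v=\ell(v)$ for all $v\in\mathbb U_\delta$. This is the nonlocal Kelvin principle of \cite{EB}.

We say that a sequence $\delta_j\to0$ \emph{selects} $X\in\{H,W\}$ if, for every $\kappa\in\A$ and every sequence $\kappa_j\wsto\kappa$ in $\A$,
\begin{equation}\label{eq:select}
\limsup_{j\to\infty} i_{\delta_j}(\kappa)\le i_X(\kappa)\le\liminf_{j\to\infty} i_{\delta_j}(\kappa_j).
\end{equation}
In that case $i_{\delta_j}\to i_X$ pointwise and in the sense of $\Gamma$-convergence. Since $\A$ is compact, also $d^*_{\delta_j}\to d_X^*$.

\section{Flux recovery and two-sided estimates for the optimal values}

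The first step uses the adjoint flux recovery operator of \cite[Section~6]{EB}.

\begin{proposition}\label{prop:comp}
Let $\kappa\in\A$, $\delta_j\to0$, $v_j\in L^1(\Omega)$ and $\sup_jE_{\delta_j}(\kappa;v_j)<\infty$. Then $(v_j)$ is relatively compact in $L^1(\Omega)$. If $v_j\to u$ in $L^1(\Omega)$, then $u\in W$ and $\int\kappa|\nabla u|^2\dd x\le\liminf_jE_{\delta_j}(\kappa;v_j)$.
\end{proposition}
\begin{proof}
We use \cite[Theorem~1.2]{P}: on a ball in dimension $n\ge2$, an $L^1$-bounded sequence is relatively compact in $L^1$ if the integrals $\iint|v_j(x)-v_j(x')||x-x'|^{-1}\rho_j(x-x')$ are bounded, where $\rho_j$ are radial probability densities concentrating at $0$. By Proposition~\ref{prop:P} this applies with $\rho_j=|z|^2\omega_{\delta_j}^2/n$.

For $q\in C_c^\infty(\Rn;\Rn)$ let $R_\delta^*q(x,x')=\frac12[q(x)+q(x')]\cdot(x-x')\,\omega_\delta(x-x')$. If we remove a symmetric neighbourhood of the diagonal, exchange $x$ and $x'$, and let the neighbourhood shrink, we obtain for $v\in\mathbb U_\delta$
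\[
\iint R_\delta^*q\;\G_\delta v=-\int v(x)\int[q(x+z)-q(x)]\cdot z\,\omega_\delta^2(z)\dd z\dd x .
\]
The inner integral tends to $\Div q$ uniformly, and $\int|R_\delta^*q|^2\dd x'\to|q|^2$ uniformly. Moreover, $|\knl^{-1}(x,x')-\kappa^{-1}(x)|\le|\kappa^{-1}(x')-\kappa^{-1}(x)|$, and translations are continuous in $L^1_{\rm loc}$. Hence $\iint\knl^{-1}|R_\delta^*q|^2\to\int\kappa^{-1}|q|^2$. The Cauchy--Schwarz inequality now gives
\[
\Big|\int_{\Rn} u\Div q\dd x\Big|^2\le\liminf_jE_{\delta_j}(\kappa;v_j)\int_{\Rn}\kappa^{-1}|q|^2\dd x .
\]
By the Riesz representation theorem, $\nabla u$ is a function satisfying the stated bound. Thus $u\in W^{1,1}(\Rn)$. It vanishes outside the Lipschitz domain $\Omega$, so $u\in W$.
\end{proof}

\begin{proposition}\label{prop:two}
Let $\delta_j\to0$ and $\kappa_j\wsto\kappa$ in $\A$. Then
\[
i_H(\kappa)\le\liminf_j i_{\delta_j}(\kappa_j),\qquad \limsup_j i_{\delta_j}(\kappa)\le i_W(\kappa).
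\]
If all $L^1$ limits of sequences with bounded energy along subsequences of $(\delta_j)$ belong to $H$, then $(\delta_j)$ selects $H$.
\end{proposition}
\begin{proof}
For $v\in C_c^\infty(\Omega)$, \eqref{eq:arith} gives $\limsup_jE_{\delta_j}(\kappa_j;v)\le\int\kappa|\nabla v|^2$. This implies the first inequality. The maximizers $u_j$ defining $i_{\delta_j}(\kappa)$ satisfy $E_{\delta_j}(\kappa;u_j)=\ell(u_j)$, so their energies are bounded by Proposition~\ref{prop:P}. Along a subsequence realizing the upper limit, Proposition~\ref{prop:comp} yields $u\in W$ with
$\limsup_ji_{\delta_j}(\kappa)\le\ell(u)-\frac12\int\kappa|\nabla u|^2$.
The right-hand side is at most $i_W(\kappa)$, and at most $i_H(\kappa)$ if $u\in H$.
\end{proof}

\begin{proposition}\label{prop:good}
If $M(1,0)>0$, then every sequence $\delta_j\to0$ selects $H$.
\end{proposition}
\begin{proof}
Let $v_j\to u$ in $L^1$ with bounded energies. Truncate $\omega_{\delta_j}$ from above to obtain a bounded radial kernel $\tilde\omega_j$ with $\int|z|^2\tilde\omega_j^2\ge n/2$, and put $Q_j(z)=\int_{|z|}^\infty t\,\tilde\omega_j^2(t)\dd t$. This is a nonnegative Lipschitz function which vanishes for $|z|\ge\delta_j$. It satisfies $\nabla Q_j=-z\tilde\omega_j^2$ and $\int Q_j=\frac1n\int|z|^2\tilde\omega_j^2\ge\frac12$. The Lipschitz functions $w_j=Q_j*v_j/\int Q_j$ therefore converge to $u$ in $L^1$. We have
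\[
\nabla(Q_j*v_j)(x)=\int(x-x')[v_j(x)-v_j(x')]\,\tilde\omega_j^2(x-x')\dd x',
\]
which is the flux recovery operator of \cite{EB} applied to a nonlocal gradient. Hence $|\nabla w_j|^2\le4n\,e_{\delta_j}(v_j)$, and $\int a|\nabla w_j|^2$ is bounded by \eqref{eq:arith}. Propositions~\ref{prop:H} and~\ref{prop:two} complete the proof.
\end{proof}

\section{A Cantor contact set and perforated walls}

From here until Theorem~\ref{thm:main} we assume that $M(1,0)=0$. By Lebesgue's differentiation theorem, after a translation and a dilation we may assume that
\begin{equation}\label{eq:ball}
B(0,2)\subset\Omega,\qquad\int_{B(0,1)}f\dd x\ne0 .
\end{equation}
Constants $C$ do not depend on the index $j$ below. We write $\cl t=\min\{1,\max\{0,t\}\}$.

For $t>0$ let
\[
L(t)=1+\tfrac16\max\{0,\log(1/(4t))\},\qquad m(t)=\frac1{L(t)\,[1+\log L(t)]^2}.
\]
Then $m=1$ on $[1/4,\infty)$, $m(t)\to0$ as $t\to0$, and $\int_0^1m(t)t^{-1}\dd t<\infty$. Also $0\le tm'(t)\le m(t)/2$, so that $m(\lambda t)^2\le\lambda m(t)^2$ for $\lambda\ge1$.

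The integers $N_k=\lfloor-\log_2m(4^{-k})\rfloor$ satisfy $N_0=0$ and $N_k-N_{k-1}\in\{0,1\}$. Let $\mu$ be the law of $\sum_{k\ge1}\varepsilon_k(N_k-N_{k-1})4^{-k}$, where the $\varepsilon_k$ are independent fair bits, and let $Z\subset[0,1/3]$ be its support. Fixing the first $k$ bits divides $Z$ into $2^{N_k}$ pieces of equal mass. These have diameter at most $\frac13 4^{-k}$ and are at least $\frac23 4^{-k}$ apart. Therefore, for $0<t\le1$,
\begin{equation}\label{eq:cantor}
\sup_s\mu([s-t,s])\le Cm(t),\qquad|\{s\mid\dist(s,Z)\le t\}|\le Ct/m(t).
\end{equation}

For $x\ne0$ define
\[
y=|x|-1,\qquad s=x_1/|x|,\qquad\varrho=\dist(s,Z)\in[0,1],\qquad\tau=\max\{\varrho,|y|\}.
\]
Primes will denote the same quantities at $x'$. The functions $s,\varrho,\tau$ are $2$-Lipschitz on $\{|x|\ge1/2\}$. On $\{\tau\le1/2\}$ the formula $x=(1+y)(s,\sqrt{1-s^2}\,\xi)$, $\xi\in\mathbb S^{n-2}$, defines smooth coordinates, with $\nabla s\perp\nabla y$ and with Jacobian bounded above and below. The \emph{contact set} $\Sigma=\{\tau=0\}$ is a compact subset of the unit sphere with zero surface measure. By \eqref{eq:cantor}, $|\{\tau\le t\}|\le Ct^2/m(t)$. Summation over dyadic values of $t$ gives
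\begin{equation}\label{eq:finite}
\int_{B(0,2)}\Big(\frac1\tau+\frac{m(\tau)^2}{\tau^2}\Big)\dd x+\int_{\Sn}\frac{m(\varrho)^2}{\varrho}\dd\mathcal H^{n-1}<\infty .
\end{equation}

The background weight is
\[
a_0=\max\{m(\tau)^2,\psi^4\},\qquad\psi=\cl{2|y|/\varrho-1}.
\]
It equals $1$ on $\{\tau\ge1/4\}$ and on the cones $\{\varrho\le|y|\}$, which meet at $\Sigma$. It equals $m(\tau)^2$ on $\{2|y|\le\varrho\}$. Since $|\nabla a_0^{1/4}|\le C/\tau$ and $a_0^{1/4}\ge m(\tau)^{1/2}$, we have
\begin{equation}\label{eq:slow}
|\nabla\log a_0|\le C\tau^{-1}m(\tau)^{-1/2}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:mono}
|y'|-|y|\ge|s'-s|\quad\Longrightarrow\quad a_0(x')\ge\tfrac12a_0(x).
\end{equation}
Indeed, with $\Delta=|s'-s|$ we have $|y'|/\varrho'\ge(|y|+\Delta)/(\varrho+\Delta)\ge\min\{1,|y|/\varrho\}$, so that $\psi'\ge\psi$. Also $\tau'\ge\max\{\varrho-\Delta,|y|+\Delta\}\ge\tau/2$.

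We now insert the walls. Given positions $r_j$ and periods $p_j$, $j\ge1$, put
\begin{gather*}
m_j=m(r_j),\qquad\delta_j=r_jm_j^{1/2},\qquad\theta_j=2^jm_j^{3/2},\\
I_j=[r_j,r_j+3\delta_j],\qquad\Pi_j=p_j\big(\mathbb Z+(0,\theta_j)\big),\qquad V_j=\{x\mid|y|\in I_j,\ s\notin\Pi_j\}.
\end{gather*}
Let $a_1=m(\tau)^2$ on $V=\bigcup_jV_j$, and $a_1=a_0$ elsewhere. Then $m(\tau)^2\le a_1\le a_0\le1$. For $\beta<1/2$ we have $m(t)^{-2\beta}=o(\log(1/t))$ as $t\to0$. Hence \eqref{eq:finite} shows that
\begin{equation}\label{eq:exp}
\exp(\lambda a_1^{-\beta})\in L^1(\Omega)\qquad\text{for all }\lambda>0,\ 0<\beta<1/2 .
\end{equation}
In particular $a_1$ is a weight. With the $j$th wall we associate the cut-off function
\[
\eta_j=1-A_jB_j,\qquad A_j=\cl{2-(|y|-r_j)/\delta_j},\qquad B_j=\cl{6-\varrho/r_j}.
\]
It vanishes on $\{\tau\le r_j\}$ and equals $1$ for $|y|\ge r_j+2\delta_j$. Finally, let $\alpha=1/100$ and $\Gamma_e=\{\nu\in\Sn\mid|\nu-e|<\alpha\}$ for $e\in\Sn$.

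\begin{proposition}\label{prop:walls}
One can choose $r_j$, $p_j$ and numbers $0<\underline\delta_j<\delta_j'\le r_j$ so that $r_1\le1/64$, $r_{j+1}\le\underline\delta_j/8$, $p_j\le\delta_j\le r_j/4$, $\theta_j<1$, and the following statements hold.
\begin{enumerate}
\item $E_{\delta_j}(a_1;\eta_j)\le C2^{-j}$.
\item For every $r\in[\underline\delta_j,\delta_j']$ and $x_0\in\Rn$ there is $e\in\Sn$ such that $a_1(x+z)\ge\frac12a_1(x)$ whenever $x\in B(x_0,\alpha r)\setminus\Sigma$, $r\le|z|\le2r$ and $z/|z|\in\Gamma_e$.
\item $\int_{|z|\ge\underline\delta_j}|z|^2\omega_{\delta_j'}^2(z)\dd z\ge n/2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Put $\underline\delta_0=1/8$. At stage $j$ we choose $r_j,p_j,\delta_j',\underline\delta_j$, in this order. First take $r_j\le\underline\delta_{j-1}/8$ so small that
\begin{equation}\label{eq:rj}
m_j\le16^{-j},\qquad M(1,7m_j^2)\le4^{-j}.
\end{equation}
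This is the only use of the assumption $M(1,0)=0$. It follows that $\delta_j\le r_j/4$ and $\theta_j<1$.

1. For $|x-x'|\le\delta_j$ we have
\[
|\eta_j(x)-\eta_j(x')|\le|A_j(x)-A_j(x')|\,B_j(x)+A_j(x')\,|B_j(x)-B_j(x')|.
\]
The second term is at most $2|x-x'|/r_j$, and it vanishes unless both points lie in $\{|y|\le2r_j,\ 4r_j\le\varrho\le7r_j\}$. This set has measure at most $Cr_j^2/m_j$, and on it $a_1=m(\tau)^2\le7m_j^2$. So the second term contributes at most $Cm_j$ to the energy.

The first term is at most $|x-x'|/\delta_j$, and it vanishes unless both points lie in $D_j=\{|y|\in I_j,\ \varrho\le7r_j\}$. By \eqref{eq:cantor}, $|D_j|\le C\delta_jr_j/m_j=C\delta_j^2m_j^{-3/2}$. On $D_j\times D_j$,
\[
M(a_1(x),a_1(x'))\le1_{\Pi_j}(s)1_{\Pi_j}(s')+[1_{\Pi_j}(s)+1_{\Pi_j}(s')]M(1,7m_j^2)+7m_j^2 .
\]
As $p_j\to0$, the right-hand side converges weakly$^*$ in $L^\infty(D_j\times D_j)$ to the constant
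\[
\Theta_j=\theta_j^2+2\theta_jM(1,7m_j^2)+7m_j^2 .
\]
The function $|x-x'|^2\omega_{\delta_j}^2(x-x')$ does not depend on $p_j$, and its integral over $D_j\times D_j$ is at most $n|D_j|$. We can therefore fix $p_j\le\delta_j$ so that the first term contributes at most
\[
C\delta_j^{-2}|D_j|\Theta_j\le C\big[4^jm_j^{3/2}+2^jM(1,7m_j^2)+m_j^{1/2}\big]\le C2^{-j}.
\]

2. We take $\delta_j'\le r_j/100$, small in terms of the first $j$ walls only. Let $y_0,\tau_0$ be the values of $y,\tau$ at $x_0$, and put $x'=x+z$. If $\tau_0\ge1/3$ or $x_0=0$, then $a_1=1$ on $B(x_0,3r)$ and there is nothing to prove. Assume that $\tau_0<1/3$.

Suppose that $|y_0|\le r_j/2$. Take $e=\pm x_0/|x_0|$ with the sign of $y_0$, either sign being allowed if $y_0=0$. Then $x'$ is within $3\alpha r$ of $x_0+|z|e$, so
\[
|y'|-|y|\ge(1-4\alpha)r,\qquad|s'-s|\le8\alpha r .
\]
Also $4r_{j+1}\le r/2\le|y'|<r_j$, so that $x'\notin V$. By \eqref{eq:mono}, $a_1(x')=a_0(x')\ge\frac12a_0(x)\ge\frac12a_1(x)$.

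Suppose that $|y_0|>r_j/2$. Then $B(x_0,3r)\subset\{|y|>r_j/3\}$, and this ball can meet only $V_1,\dots,V_j$. In the $(s,y)$ plane these sets form finitely many disjoint closed rectangles. For small $\delta_j'$, each of $a_0$ and $m(\tau)^2$ varies by a factor of at most $2$ on the ball. Moreover, the part of $V$ in the ball is either empty or described by at most one inequality on $s$ and at most one on $y$. Take $e=(\pm\nabla s/|\nabla s|\pm\nabla y)/\sqrt2$ at $x_0$, with the signs pointing out of the rectangle. For small $\delta_j'$ the increments $s'-s$ and $y'-y$ have these signs. Hence if $x\notin V$, then $x'\notin V$ and $a_1(x')=a_0(x')\ge\frac12a_0(x)$. If $x\in V$, then $a_1(x')\ge m(\tau')^2\ge\frac12m(\tau)^2=\frac12a_1(x)$.

3. Once $\delta_j'$ is fixed, this holds for all small $\underline\delta_j$.
\end{proof}

\section{A separating flux and the gap between the local problems}

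In this section $H$ and $W$ are the spaces associated with $a_1$. They are the same for every weight comparable to $a_1$. We first send a unit flux of finite energy through all the perforations and through $\Sigma$.

\begin{proposition}\label{prop:sep}
If $v\in H$ equals a constant $c_+$ on $\{\varrho\le y<1/4\}$ and a constant $c_-$ on $\{\varrho\le-y<1/4\}$, then $c_+=c_-$.
\end{proposition}
\begin{proof}
Let $h(t)=r_j/4$ on $[r_j/2,2r_j]$, let $h$ be affine between these intervals, and let $h(t)=t/8$ for $t\ge2r_1$. Then $h$ is $1$-Lipschitz and $t/8\le h(t)\le t/2$. For $s\in\R$ and $0<|y|<1/4$, define
\[
\Psi_0(s,y)=\int\Big\langle\frac{s-t}{h(|y|)}\Big\rangle\dd\mu(t).
\]
This function increases from $0$ to $1$ in $s$ and is locally constant where $\varrho>h(|y|)$. By \eqref{eq:cantor}, $|\partial_y\Psi_0|\le\partial_s\Psi_0\le Cm(|y|)/|y|$. Hence $\int|\nabla\Psi_0|^2\dd s\le Cm(|y|)/|y|$, which is integrable in $y$.

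To lead the level lines through the perforations, put
\[
g_j(s)=\int_0^s(\theta_j^{-1}1_{\Pi_j}-1)\dd t,\qquad
S(s,y)=s+\sum_j\big\langle1-\dist(|y|,I_j)/\delta_j\big\rangle\,g_j(s),
\]
and $\Psi(s,y)=\Psi_0(S(s,y),y)$. The $j$th term acts only for $|y|\in[r_j-\delta_j,r_j+4\delta_j]\subset[r_j/2,2r_j]$, where $\Psi_0$ does not depend on $y$. Since $|g_j|\le p_j\le\delta_j$, for such $y$ we have
\[
|S-s|\le r_j/4,\qquad|\partial_yS|\le1,\qquad0\le\partial_sS\le\theta_j^{-1}.
\]
Thus $\nabla\Psi=0$ there if $\varrho>r_j/2$. Also $\nabla S=0$, and so $\nabla\Psi=0$, almost everywhere on $V_j$. Using $\int\partial_s\Psi\dd s=1$ and \eqref{eq:cantor}, we get for the same $y$
\[
\int|\partial_s\Psi|^2\dd s\le\frac{Cm_j}{r_j\theta_j},\qquad\int|\partial_y\Psi|^2\dd s\le\frac{Cm_j}{r_j}.
\]
The $j$th modification therefore has energy at most $C\delta_jm_j/(r_j\theta_j)=C2^{-j}$.

Consequently $b=(-\partial_y\Psi,\partial_s\Psi)$ is square integrable. It vanishes almost everywhere outside $\{\varrho\le|y|\}\setminus V$, a set on which $a_1=1$. Since $\Psi$ is bounded and even in $y$, it belongs to $H^1_{\rm loc}$ across $y=0$. So $b$ is divergence free in the whole strip $|y|<1/4$.

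Take $\phi\in C_c^\infty(-1/4,1/4)$ equal to $1$ near $0$, let $\mathrm d\xi$ be the uniform probability measure on $\mathbb S^{n-2}$, and set
\[
J(v)=\iiint b\cdot\nabla_{s,y}\big(\phi(y)v\big)\dd s\dd y\dd\xi .
\]
As $b$ is bounded where $\phi'\ne0$, the functional $J$ is continuous on $W$. It vanishes on $C_c^\infty(\Omega)$, and hence on $H$. For $v$ as in the statement, $J(v)=\iiint v\,\phi'\,\partial_s\Psi=c_--c_+$.
\end{proof}

It remains to make the gap visible to the given source. For $0<\sigma\le1/4$ and $0<\epsilon\le1$, let
\begin{equation}\label{eq:a}
T=\{|y|<\sigma\varrho\},\qquad a=\epsilon a_1\ \text{on }T,\qquad a=a_1\ \text{elsewhere}.
\end{equation}

\begin{proposition}\label{prop:gap}
For every $N>1$ there are $\sigma$ and $\epsilon$ such that the weight \eqref{eq:a} satisfies $d_W^*\ge N\sup_{\kappa\in\A}i_H(\kappa)$.
\end{proposition}
\begin{proof}
For $X\in\{H,W\}$ let
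\[
K_X=\max\Big\{\ell(v)\Bigm|v\in X,\ \int_Ta_1|\nabla v|^2+\epsilon^{-1}\int_{\Omega\setminus T}a_1|\nabla v|^2\le1\Big\}.
\]
For $\kappa\in\A$ we have $K_X^2/(2\epsilon\overline\kappa)\le i_X(\kappa)\le K_X^2/(2\epsilon\underline\kappa)$. So it suffices to make $K_W/K_H$ large. The constants below do not depend on $\sigma$ or $\epsilon$.

The function $u_\sigma=\cl{-y/(\sigma\varrho)}$ is locally Lipschitz outside the $\mathcal H^{n-1}$-null set $\Sigma$, and $|\nabla u_\sigma|\le C(\sigma\varrho)^{-1}1_T\in L^1$. Hence $u_\sigma\in W_0^{1,1}(\Omega)$. On $T$ we have $a_1=m(\varrho)^2$, so integration along rays and \eqref{eq:finite} give $\int_Ta_1|\nabla u_\sigma|^2\le C/\sigma$. As $\sigma\to0$, $\ell(u_\sigma)\to\int_{B(0,1)}f$. By \eqref{eq:ball}, $K_W\ge c\sqrt\sigma$ for small $\sigma$ and all $\epsilon$, with $c>0$.

Now fix $\sigma$ and let $\epsilon\to0$, so that $K_H$ decreases. Along a subsequence, its maximizers converge weakly to some $v\in H$ with $\int_Ta_1|\nabla v|^2\le1$ and $\nabla v=0$ outside $T$. The open sets $\{y>\sigma\varrho\}$ and $\{y<-\sigma\varrho\}$ are connected. Thus $v$ is zero on the first and constant on the second, and this constant is zero by Proposition~\ref{prop:sep}. Each ray meets $T$ in an interval of length at most $2\sigma$, whence
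\[
\lim_{\epsilon\to0}K_H=\ell(v)\le C\sigma\int_T|\nabla v|\dd x\le C\sigma\|a_1^{-1}\|_{L^1(\Omega)}^{1/2}.
\]
We conclude by choosing first $\sigma$ and then $\epsilon$ small.
\end{proof}

\section{Two sequences of horizons and the failure of the local limit}

We fix a weight $a$ of the form \eqref{eq:a}, so that $\epsilon a_1\le a\le a_1$. At the horizons $\delta_j'$ we use point 2 of Proposition~\ref{prop:walls}. It plays the role, in a limited range of scales, of the cone monotonicity condition of Edmunds and R\'akosn\'ik \cite{ER}.

\begin{proposition}\label{prop:selH}
The sequence $(\delta_j')$ selects $H$.
\end{proposition}
\begin{proof}
Let $v_j\to u$ in $L^1(\Omega)$ with $E_{\delta_j'}(\kappa;v_j)$ bounded, possibly along a subsequence. Fix $j$, write $v=v_j$, and put
\[
F_r(x)=r^{-2}\int_{\Sn}\min\{a_1(x),a_1(x+r\nu)\}\,|v(x+r\nu)-v(x)|^2\dd\nu .
\]
Writing the energy in polar coordinates and using point 3 of Proposition~\ref{prop:walls}, we find $r\in[\underline\delta_j,\delta_j']$ with $\int F_r\dd x\le C$.

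Since $n\ge2$, the map $\Gamma_e\times\Gamma_e\ni(\nu_1,\nu_2)\mapsto\nu_1+\nu_2\in\Rn$ is a submersion where $\nu_1\ne\nu_2$. The image of $\mathrm d\nu_1\mathrm d\nu_2$ therefore dominates $c$ times Lebesgue measure on some ball $B(z_e,2\vartheta)$. By rotation invariance, $c>0$ and $\vartheta\in(0,\alpha)$ depend only on $n$.

Let $x_k$ enumerate the lattice $(\vartheta r/n)\mathbb Z^n$. Let $(\phi_k)$ be a smooth partition of unity subordinate to the balls $U_k=B(x_k,\vartheta r)$, with $|\nabla\phi_k|\le C/r$. Let $e_k$ be the direction provided by point 2 of Proposition~\ref{prop:walls} at $x_k$, and let $c_k$ be the average of $v$ over $U_k+rz_{e_k}$. For $x\in U_k$ this ball is contained in $x+rB(z_{e_k},2\vartheta)$. Jensen's inequality gives
\[
|v(x)-c_k|^2\le C\int_{\Gamma_{e_k}}\int_{\Gamma_{e_k}}|v(x+r\nu_1+r\nu_2)-v(x)|^2\dd\nu_1\dd\nu_2 .
\]
By point 2, $a_1$ is at least $\frac12a_1(x)$ at both $x+r\nu_1$ and $x+r\nu_1+r\nu_2$. Splitting the increment at $x+r\nu_1$, we obtain
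\[
\int_{U_k}a_1|v-c_k|^2\dd x\le Cr^2\int_{B(x_k,2r)}F_r\dd x .
\]
The smooth function $w_j=\sum_kc_k\phi_k$ satisfies $w_j-v=\sum_k(c_k-v)\phi_k$ and $\nabla w_j=\sum_k(c_k-v)\nabla\phi_k$. The balls $B(x_k,2r)$ have bounded overlap, so
\[
\int a_1\big(|\nabla w_j|^2+r^{-2}|w_j-v_j|^2\big)\dd x\le C .
\]
Since $a_1^{-1}\in L^1(\Omega)$ and $r\le\delta_j'$, it follows that $w_j\to u$ in $L^1(\Omega)$. Propositions~\ref{prop:comp} and~\ref{prop:H} give $u\in H$, and Proposition~\ref{prop:two} applies.
\end{proof}

At the horizon $\delta_j$, in contrast, the $j$th wall cuts off the contact set at almost no cost.

\begin{proposition}\label{prop:selW}
The sequence $(\delta_j)$ selects $W$.
\end{proposition}
\begin{proof}
We first show that bounded functions with $\int a_0|\nabla u|^2<\infty$ are dense in $W$. By truncation it suffices to approximate a bounded $u\in W$. For $0<|y|<2r_j$, let $x^*$ be the point on the same ray as $x$ with $y^*=\operatorname{sgn}(y)(4r_j-|y|)$, and put
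\[
u_j(x)=u(x)+\zeta(x)[u(x^*)-u(x)],\qquad\zeta=\cl{2|y|/\varrho}.
\]
Put $u_j=u$ for $|y|\ge2r_j$. We have $|\nabla\zeta|\le C/\tau\in L^1$. Hence $u_j-u$ belongs to $W^{1,1}$ on each side of the unit sphere. Both of its traces vanish, because $\varrho>0$ almost everywhere on the sphere. Thus $u_j\in W_0^{1,1}(\Omega)$.

The shells $\{2r_j<|y|<4r_j\}$ do not meet $V$, so \eqref{eq:mono} gives $a_0(x)\le2a_1(x^*)$. The reflection $x\mapsto x^*$ is uniformly bi-Lipschitz on each side of the sphere. On $\{\zeta<1\}$ we have $a_0=a_1=m(\tau)^2$. Therefore
\[
\int_{|y|<2r_j}a_0|\nabla u_j|^2\dd x\le C\int_{|y|<4r_j}\Big(a_1|\nabla u|^2+\|u\|_{L^\infty}^2\frac{m(\tau)^2}{\tau^2}\Big)\dd x,
\]
which tends to zero by \eqref{eq:finite}. So $u_j\to u$ in $W$. Moreover $\int a_0|\nabla u_j|^2<\infty$, since $a_1$ is bounded below on $\{|y|\ge2r_j\}$. This proves the density claim.

Now let $u$ belong to this dense class, let $\kappa_j\wsto\kappa$ in $\A$, and put $v_j=\eta_ju$. Then $v_j\to u$ in $L^1$, and
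\[
|\G_{\delta_j}v_j|\le\min\{\eta_j(x),\eta_j(x')\}\,|\G_{\delta_j}u|+\|u\|_{L^\infty}|\G_{\delta_j}\eta_j| .
\]
The first term is symmetric and vanishes unless $\tau,\tau'>r_j$; for it we bound $M$ by the arithmetic mean. For the second term we use $\kappa_j\le\overline\kappa a_1$ and point 1 of Proposition~\ref{prop:walls}. This gives
\[
E_{\delta_j}(\kappa_j;v_j)^{1/2}\le\Big(\int_{\tau>r_j}\kappa_j\,e_{\delta_j}(u)\dd x\Big)^{1/2}+o(1).
\]
Fix a small $t>0$. Since $u$ is of class $H^1$ on $\{\tau>t/2\}$ and the $\kappa_j$ are uniformly bounded, the integral over $\{\tau>t\}$ converges to $\int_{\tau>t}\kappa|\nabla u|^2$.

If $r_j<\tau(x)\le t$, then $\tau\ge r_j/2$ on $B(x,\delta_j)$. By \eqref{eq:slow} and the definition of $\delta_j$, we have $a_0(x)\le Ca_0(x+z)$ for $|z|\le\delta_j$. We also have
\[
e_{\delta_j}(u)(x)\le\int_0^1\!\!\int|\nabla u(x+\lambda z)|^2|z|^2\omega_{\delta_j}^2(z)\dd z\dd\lambda .
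\]
Hence, for large $j$, the integral over $\{r_j<\tau\le t\}$ is at most $C\int_{\tau<2t}a_0|\nabla u|^2$. Letting $j\to\infty$ and then $t\to0$, we get
\[
\limsup_jE_{\delta_j}(\kappa_j;v_j)\le\int\kappa|\nabla u|^2\dd x .
\]
Testing \eqref{eq:idelta} with $v_j$ and using density, we obtain $\liminf_ji_{\delta_j}(\kappa_j)\ge i_W(\kappa)$. The other inequality in \eqref{eq:select} is contained in Proposition~\ref{prop:two}.
\end{proof}

We can now collect the results.

\begin{theorem}\label{thm:main}
Let $\Omega$, the nonzero source $f\in L^\infty(\Omega)$, the constants $\underline\kappa,\gamma,\overline\kappa$, the kernels $\omega_\delta$ and the mean $M$ be as in Sections~\ref{sec:loc} and~\ref{sec:nl}. Then $\lim_{\delta\to0}d_\delta^*$ exists for every weight if and only if $M(1,0)>0$. More precisely, the following statements hold.
\begin{enumerate}
\item For every weight, $d_H^*\le\liminf_{\delta\to0}d_\delta^*\le\limsup_{\delta\to0}d_\delta^*\le d_W^*$.
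\item Suppose that $M(1,0)>0$, or that $a$ is bounded and $\exp(ta^{-1/2})\in L^1(\Omega)$ for some $t>0$. Then $i_\delta\to i_H$ pointwise and in the sense of $\Gamma$-convergence on $\A$, and $d_\delta^*\to d_H^*$.
\item Suppose that $M(1,0)=0$, and let $N>1$. There is a weight $a\le1$, with $\exp(a^{-\beta})\in L^1(\Omega)$ for all $0<\beta<1/2$, such that
\[
\liminf_{\delta\to0}d_\delta^*=d_H^*,\qquad\limsup_{\delta\to0}d_\delta^*=d_W^*\ge Nd_H^*>0 .
\]
Moreover, for every $\kappa\in\A$,
\[
\liminf_{\delta\to0}i_\delta(\kappa)=i_H(\kappa),\qquad\limsup_{\delta\to0}i_\delta(\kappa)=i_W(\kappa)\ge Ni_H(\kappa).
\]
\item If in point 3 the kernels are $\omega_\delta(z)=\delta^{-(n+2)/2}\omega_1(z/\delta)$ with $\omega_1$ radially nonincreasing, then the set of limit points of $d_\delta^*$ is the whole interval $[d_H^*,d_W^*]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Point 1 follows from Proposition~\ref{prop:two} and the compactness of $\A$.

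The first case of point 2 is Proposition~\ref{prop:good}. In the second case $\int_\Omega a^{-k}\le C(2k)!\,t^{-2k}$, so $\|a^{-1}\|_{L^k}\le Ck^2$. Theorem~\ref{thm:Z} gives $H=W$, and Proposition~\ref{prop:two} applies.

Point 3 combines \eqref{eq:exp} with Propositions~\ref{prop:two}, \ref{prop:gap}, \ref{prop:selH} and~\ref{prop:selW}.

In point 4, $\delta^{n+2}E_\delta$ is nondecreasing in $\delta$, so $\delta^{-n-2}d_\delta^*$ is nonincreasing. Let $d_H^*<c<d_W^*$. Choose an arbitrarily small $\bar\delta$ with $d^*_{\bar\delta}>c$, and put $\hat\delta=\sup\{\delta\le\bar\delta\mid d_\delta^*\le c\}>0$. Monotonicity to the left of $\hat\delta$ gives $d^*_{\hat\delta}\le c$, and so $\hat\delta<\bar\delta$. Monotonicity to the right then gives $d^*_{\hat\delta}\ge c$.
\end{proof}

We close with two comments on the scope of the theorem. First, the designs in point 3 are bounded above by $\overline\kappa$. Hence the conclusion of \cite[Proposition~6.3]{EB}, which approximates a local flux for a fixed design, fails if the positive lower bound is replaced by integrability of every power of the resistivity. The nonlocal temperatures $u_\delta$ of such a design do not even converge weakly in $L^1(\Omega)$, because $\ell(u_\delta)=2i_\delta(\kappa)$.

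Second, the weight depends on the source, the kernels and the mean, and the statement about optimal values uses the constraint $\kappa\le\overline\kappa a$, which prevents the designer from filling in the walls. We make no claim about optimal values under the constant bounds $0\le\kappa\le\overline\kappa$. Under spatially varying bounds the averaging rule is decisive: among the power means with exponent $p\le1$, exactly those with $p>0$ have a local limit for every weight.

\end{document}
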